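# Which Nested Regular Expressions Can Context-Free SPARQL Express?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular navigation in RDF graphs has been extended in two ways: by nested tests, in nSPARQL, and by context-free grammars, in cfSPARQL. Zhang, Feng, Wang, Rao and Wu state that the second extension subsumes the first. We show that this statement is false, and we replace it by an exact one. Over finite RDF graphs, a nested regular expression is expressible in cfSPARQL if and only if it is equivalent to a union of conjunctions of triple patterns and two-way regular path queries. This property is decidable, and the rewriting is computable when it exists. Arbitrary path languages, first-order negation and arbitrary built-in filters make no further nested regular expression expressible. The corresponding statements hold for grammars with tests nested to any fixed depth, and the depths form a strict hierarchy. With unbounded depth, the language strictly contains both nSPARQL and cfSPARQL, and its path queries keep the cubic evaluation bound.

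## 1 Introduction

RDF represents data by triples, and many queries over such data ask how two resources are connected. The language nSPARQL [2] describes connections by *nested regular expressions* (nre), which follow a path and may start a further search at each step. Context-free path queries (CFPQ) [3] instead describe the path by a grammar, and so can express same-generation queries.

Zhang et al. [1] adapted CFPQ to RDF and built two languages on them: unions of conjunctive CFPQ (UCCFPQ), and the SPARQL extension cfSPARQL. Their main claim is that grammars subsume nesting while path queries can be evaluated in cubic time. Specifically, they state that every nre is expressible in UCCFPQ, and that nSPARQL is expressible in cfSPARQL [1, Proposition 8 and Corollaries 1–2].

Consider, however, the expression

$$(\mathit{next}::[\mathit{next}])^{*}.$$

It asks for a chain of triples in which every predicate is itself the subject of a triple. A path can enter a predicate, perform the test and come back, but nothing forces it to come back to the same triple. We prove that no cfSPARQL pattern expresses this query. On the other hand, a test under a star is sometimes harmless. The expression $(\mathit{next}/\mathit{self}::[\mathit{next}])^{*}$ needs its test only at the last element, so it is a UCCFPQ. The boundary therefore depends on what an expression means.

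For *regular* path languages, separations are known. Pérez, Arenas and Gutierrez [2] showed that nesting is needed in nSPARQL. The closest work to ours is by Barceló, Pérez and Reutter [4]. They proved that nre and conjunctive two-way regular path queries are incomparable, and they identified a fragment of nre that matches unions of acyclic such queries. The power of tests has also been studied in propositional dynamic logic [5,6]. Recently, a sufficient condition for rewriting Horn ontology-mediated queries into path queries was given in [7]. To our knowledge, no earlier result decides which nre can be rewritten without nesting, even when the path languages are regular.

Our contributions are as follows. The subscript $k$ allows tests nested to depth $k$, so $k=0$ gives the languages of [1].

- **An exact characterization (Theorem 1).** For every $k$, the same nre are expressible in cfSPARQL$_k$, in UCCFPQ$_k$, and in unions of conjunctive queries over nre of depth at most $k$. First-order logic with arbitrary path languages of depth $k$ and arbitrary built-in predicates expresses no others.
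- **Decidability (Theorem 1).** Given an nre and $k$, one can decide whether it is expressible at depth $k$ and, if so, compute a rewriting.
- **A strict hierarchy (Theorem 2).** For every $k$, some union-free nre of depth $k+1$ with one star is not expressible at depth $k$.
- **A repaired inclusion (Proposition 2 and Corollary 1).** Grammars with tests of unbounded depth give a language that strictly contains nSPARQL and cfSPARQL. Its path queries can be evaluated in cubic time.

The proofs use filtration [8] and tree duality [9]. In spirit, they follow Rossman's derivation of a preservation theorem from circuit lower bounds [10]. The additional difficulty is that path atoms can themselves be too hard for small circuits. We construct graphs on which all path atoms have fixed truth values, while the given nre still solves a connectivity problem.

**Organization of the paper.** Section 2 fixes notation, and Section 3 defines the nested languages. Section 4 gives a decidable condition that suffices for rewriting. Section 5 proves that it is necessary. Section 6 separates the depths, and Section 7 concludes.

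## 2 Preliminaries

### 2.1 RDF graphs and nested regular expressions

**RDF graphs.** Let $U$ be an infinite set of IRIs. An *RDF graph* is a finite set $G\subseteq U^3$. Its *elements* are the IRIs occurring in it, and they form the set $\mathit{adom}(G)$.

**Axes and steps.** The axis *next* goes from subject to object, *edge* from subject to predicate, and *node* from predicate to object. These and their inverses are the *proper axes*. A *step* along a proper axis is a triple of $G$. The axis determines its *origin* and *destination*, and the remaining entry is its *label*. The axis *self* has one step for each element, which is at once its origin, destination and label.

**Nested regular expressions.** The syntax is

$$e::=\mathit{axis}\ \mid\ \mathit{axis}::c\ \mid\ \mathit{axis}::[e]\ \mid\ e/e\ \mid\ (e|e)\ \mid\ e^*\qquad(c\in U).$$

Each $e$ defines a binary relation $[\![e]\!]_G$ on $\mathit{adom}(G)$. An element $z$ *passes* $e$ if $(z,z')\in[\![e]\!]_G$ for some $z'$.

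The first three forms are *letters*. They relate the origin of a step to its destination, provided its label is, respectively, arbitrary, equal to $c$, or an element that passes $e$. The other forms denote composition, union and reflexive transitive closure. The *depth* of $e$ is the maximal nesting of square brackets.

**Patterns.** We use the usual set semantics of AND, UNION, OPT, FILTER and SELECT, as in [1,2]. Filters are Boolean combinations of equalities and boundness tests. The language nSPARQL applies these operators to atoms $(?x,e,?y)$. A query *expresses* $e$ if it has the same answers as $(?x,e,?y)$ on every RDF graph.

### 2.2 Path languages

Define alphabets

$$\Sigma_0=\{\mathit{axis},\ \mathit{axis}::c\mid c\in U\},\qquad \Sigma_{k+1}=\Sigma_0\cup\{\mathit{axis}::[w]\mid w\in\Sigma_k^*\}.$$

A word is read as the composition of its letters, and the empty word as *self*. A *walk* for a word is a sequence of consecutive steps satisfying its letters. We write $\Sigma_k(C)$ for the letters that mention only IRIs from $C$.

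A *$k$-language* is any set $L\subseteq\Sigma_k(C)^*$ with $C$ finite. It need not be computable. It defines the relation $[\![L]\!]_G=\bigcup_{w\in L}[\![w]\!]_G$.

### 2.3 Two known results

**Fact A** (Chen, Oliveira, Servedio and Tan [11, Theorem 1]). Let $m=m(n)\le n^{1/5}$. Consider the problem of deciding, from the adjacency matrix of an undirected $n$-vertex graph, whether two distinguished vertices are at distance at most $m$. Circuits of depth $d$ for this problem, with NOT gates and unbounded fan-in AND and OR gates, have size $n^{\Omega(m^{1/d}/d)}$.

**Fact B** (Thatcher and Wright [12]). From a monadic second-order (MSO) sentence about finite trees with labels from a finite set, one can compute a finite tree automaton that accepts exactly its models. Trees of unbounded degree are covered by the usual binary encoding.

## 3 Nested context-free path queries

Combining grammars with tests is familiar from dynamic logic with context-free programs [13]. We use the following form.

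**Definition 1.** A *nested grammar of depth $k$* is a context-free grammar whose non-terminals have levels in $\{0,\dots,k\}$. A rule for a non-terminal of level $j$ may use non-terminals of level $j$, terminals from $\Sigma_0$, and terminals $\mathit{axis}::[v]$ where $v$ has level below $j$.

Each non-terminal $v$ generates a $k$-language $\mathcal L(v)$. To obtain it, replace each occurrence of a terminal $\mathit{axis}::[v']$ by any letter $\mathit{axis}::[w]$ with $w\in\mathcal L(v')$. We compare the following query languages.

- CFPQ$_k$ consists of the atoms $v(?x,?y)$, interpreted by $\mathcal L(v)$.
- UCCFPQ$_k$ consists of finite unions of conjunctive queries over these atoms and triple patterns $(?x,?y,?z)$, with two answer variables.
- UCNRE$_k$ is defined in the same way, with nre of depth at most $k$ in place of non-terminals. For $k=0$, its path atoms are two-way regular path queries.
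- cfSPARQL$_k$ applies the five SPARQL operators to CFPQ$_k$ atoms and triple patterns. The union over all $k$ is cfSPARQL$_\infty$.
- FO$_k$ is first-order logic with quantifiers over $\mathit{adom}(G)$. Its atoms are triple patterns, atoms $L(?x,?y)$ for arbitrary $k$-languages $L$, and *built-in predicates*. A built-in predicate is any fixed relation on $U$, such as equality, an order or an arithmetic relation.

**Proposition 1.** *In expressive power, UCNRE$_k\subseteq$ UCCFPQ$_k\subseteq$ cfSPARQL$_k\subseteq$ FO$_k$.*

*Proof.* For the first inclusion, use a right-linear grammar for each expression and each bracketed subexpression. For the second, use AND, SELECT and UNION.

The third is the standard translation of SPARQL. For a pattern $P$ and a set $S$ of variables, we build a formula $\varphi_{P,S}$ that defines the answers with domain $S$. For $P_1$ AND $P_2$, take the disjunction of $\varphi_{P_1,S_1}\wedge\varphi_{P_2,S_2}$ over $S_1\cup S_2=S$. For $P_1$ OPT $P_2$, add the disjunct

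$$\varphi_{P_1,S}\wedge\bigwedge_{S_2}\neg\exists(S_2\setminus S)\,\varphi_{P_2,S_2}.$$

UNION, SELECT and FILTER translate into disjunctions, existential quantifiers and built-in predicates. ∎

**Query evaluation.** Nesting does not increase the cubic bound.

**Proposition 2.** *Let $\mathcal G$ be a nested grammar of any depth, and let $G$ have $n$ elements. The relations of all non-terminals can be computed in time $O(|\mathcal G|\,n^3)$.*

*Proof.* Process the levels in increasing order, and record which elements pass each non-terminal. At a given level, the relation of each terminal is found by one scan of the $O(n^3)$ steps. What remains is ordinary context-free reachability. After the rules are put in binary form, the standard worklist algorithm [3] solves it in $O(n^3)$ time per rule. Sum over the levels. ∎

## 4 Expressivity of UCCFPQ$_k$

Throughout Sections 4 and 5, fix an nre $e$ and an integer $k\ge0$. Let $C$ be the set of IRIs in $e$.

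### 4.1 Positive and negative instances

An *instance* is $I=(G,s,t)$ with $s,t\in\mathit{adom}(G)$. It is *positive* if $(s,t)\in[\![e]\!]_G$, and *negative* otherwise. Its *anchors* are $s$, $t$ and the elements of $C\cap\mathit{adom}(G)$. We apply graph notation to instances as well.

A *homomorphism* of instances preserves triples and the two distinguished elements, and it fixes the elements of $C$. Homomorphisms preserve every nre over $C$. In particular, no positive instance maps to a negative one.

**Lemma 1.** *One can compute a finite set $\mathcal D$ of negative instances such that every negative instance has a homomorphism to a member of $\mathcal D$.*

*Proof.* For $e$ and for each bracketed subexpression, take a finite automaton without empty moves over its outermost letters. Let $N$ be the total number of states. Call $(a,q)$ *live* if some walk from $a$ drives the automaton from state $q$ to a final state. For the automaton of $e$, we also require that the walk end at $t$.

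Given a negative instance $(G,s,t)$, merge non-anchors that have the same live states, and keep each anchor in a class of its own. Name each class by one of its members. The quotient $D$ has at most $|C|+2+2^N$ elements.

We claim that if a class is live with $q$ in $D$, then each of its members is live with $q$ in $G$. Use induction on the depth of the subexpression, and then on the length of the walk. Length zero is clear.

The first step of a longer walk is the image of a step of $G$. That step satisfies the same letter, because constants have singleton classes and tests have smaller depth. Its destination is live with the next state, by induction. So its origin is live with $q$, and so is every member of the origin's class.

Hence $D$ is negative. Let $\mathcal D$ contain all negative instances within the size bound, up to renaming outside $C$. ∎

A *triple tree* $T$ is a finite rooted tree whose levels alternate between *nodes* and *cells*, starting with a node. It has at least one cell. Every cell has two children, and its three neighbours are ordered as a triple.

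A map $\rho$ from nodes to $U$ turns the cells into an RDF graph $G$. We call $(G,s,t)$, together with $T$ and $\rho$, a *tree instance* if every non-anchor has exactly one preimage under $\rho$.

**Lemma 2.** *Every positive instance receives a homomorphism from a positive tree instance.*

*Proof.* Unfold a witness for $(s,t)\in[\![e]\!]_G$ by induction on $e$. For a proper step, take a cell on three new nodes that copy its triple. For a *self* step or an empty iteration, copy any triple containing the element. For a test, attach the tree of the test at the copy of the label. For composition and iteration, identify the end node of one tree with the start node of the next. For union, use the successful alternative.

Each operation joins disjoint trees at one node, so the result is a triple tree once a root is chosen. Let $\rho$ send the copies of each $c\in C$ to $c$, and the other nodes to distinct IRIs outside $C$. Distinguish the images of the start and end nodes. This instance contains a witness for $e$, and sending copies to originals is a homomorphism. ∎

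### 4.2 Certificates

Put

$$\mathit{Trace}_G(x,y)=\{w\in\Sigma_k(C)^*\mid(x,y)\in[\![w]\!]_G\}.$$

The *type* of a word $w$ is the tuple $([\![w]\!]_D)_{D\in\mathcal D}$. There are finitely many types.

**Lemma 3.** *One can compute the types $\theta$ of words in $\Sigma_k(C)^*$ and, for each of them, an nre $e_\theta$ over $C$ of depth at most $k$ such that, for all $G$,*

$$[\![e_\theta]\!]_G=\bigcup\{[\![w]\!]_G\mid w\in\Sigma_k(C)^*\text{ has type }\theta\}.$$

*Proof.* Use induction on $k$. Take the finite alphabet $\Sigma_0(C)$. If $k>0$, add the symbols $\mathit{axis}::[e_{\theta'}]$ for the expressions obtained at depth $k-1$. Each symbol stands for a nonempty set of letters of one type, and these sets cover $\Sigma_k(C)$.

The type of a concatenation is the componentwise composition of the types. So the strings of symbols with type $\theta$ form a computable regular language. Apply Kleene's theorem to those languages that are nonempty. ∎

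**Definition 2.** Let $(G,s,t)$ be an instance, and let $X\subseteq\mathit{adom}(G)$ contain its anchors. A *trace map* from $X$ to $D\in\mathcal D$ is a map $f:X\to\mathit{adom}(D)$ such that

1. $f$ fixes $C\cap X$ and sends $s,t$ to the distinguished elements of $D$;
2. $f$ sends $G\cap X^3$ to triples of $D$;
3. $\mathit{Trace}_G(x,y)\subseteq\mathit{Trace}_D(f(x),f(y))$ for all $x,y\in X$.

The set $X$ is a *$k$-certificate*, or simply a *certificate*, if it has no trace map to any $D\in\mathcal D$.

Informally, the triples inside a certificate and the walks between its elements already force a positive answer. We record three consequences of the definition.

- **(C1)** In a positive instance, $\mathit{adom}(G)$ is a certificate, since a trace map from it would be a homomorphism.
- **(C2)** Let $h:I\to I'$ be a homomorphism and $X$ a certificate of $I$. Any set of elements of $I'$ that contains $h(X)$ and the anchors is a certificate, since trace maps can be composed with $h$.
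- **(C3)** Condition 3 holds exactly when $f$ preserves each of the finitely many relations $e_\theta$, since words of one type define the same relation in $D$.

**Proposition 3.** *If every positive instance has a certificate with at most $B$ elements, then $e$ is expressible in UCNRE$_k$. The query is computable from $e$, $k$ and $B$.*

*Proof.* Consider the conjunctive queries with answer variables $?x,?y$ and at most $B$ further variables, whose atoms are triple patterns, *self*, $\mathit{self}::c$ for $c\in C$, and the $e_\theta$. Up to renaming, there are finitely many. Let $\mathbf q$ be the union of those that reject the distinguished pair of every $D\in\mathcal D$. By Lemma 1, $\mathbf q$ rejects every negative instance.

Now let $(G,s,t)$ be positive, with a certificate $X$ of size at most $B$. Take one variable for each element of $X$, and let $?x,?y$ stand for $s,t$. Form the conjunction of all atoms of the above kinds that are true in $G$. This query accepts $(G,s,t)$. By (C3), a match at the distinguished pair of some $D\in\mathcal D$ would be a trace map from $X$. So the query is a disjunct of $\mathbf q$. ∎

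### 4.3 A decidable condition

Consider a tree instance. A set $Y$ of nodes is *closed* if, for any two of its members, it contains the lowest node that is an ancestor of both. Every vertex counts as its own ancestor and descendant.

Let $[Y]$ consist of $\rho(Y)$ and the anchors. We call $Y$ *critical* if it is inclusion-minimal among the closed sets for which $[Y]$ is a certificate. We say that *critical sets are bounded* if one number bounds their size in all tree instances.

**Proposition 4.** *It is decidable whether critical sets are bounded. If they are, one can compute $B$ such that every positive instance has a certificate with at most $B$ elements.*

*Proof.* After renaming, $s$ and $t$ lie in a fixed set consisting of $C$ and two more IRIs. A tree instance is then a tree with labels from a finite set. The labels record the order of each cell's neighbours, the anchor assigned to a node (if any), and which anchors are $s$ and $t$.

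The elements of $G$ are the nodes, with nodes that carry the same anchor identified. Hence the triples of $G$ are MSO-definable in the tree. So are the relations $e_\theta$, because MSO can define transitive closure.

A map into a fixed $D$ is described by finitely many sets, and by (C3) a formula can check that it is a trace map. Closedness and minimality are MSO properties too. So "$Y$ is critical" is effectively MSO-definable.

Fact B gives an automaton for the trees marked with a critical set. Read its transitions as grammar rules that output one symbol per marked node. The resulting context-free grammar generates $\{1^{|Y|}\mid Y\text{ critical}\}$. Finiteness of a context-free language is decidable, and a finite one can be listed.

Suppose critical sets have size at most $B_0$. By (C1), every positive tree instance has a critical set. By Lemma 2 and (C2), $B=B_0+|C|+2$ works for all positive instances. ∎

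## 5 Expressivity of context-free SPARQL

We now show that if critical sets are unbounded, then $e$ is not expressible even in FO$_k$.

### 5.1 From critical sets to ladders

Trace maps can be assembled from parts.

**Lemma 4.** *Let $\pi:(H,s,t)\to(G,s,t)$ be a homomorphism, and let $H$ be a union of sets of triples $H_i$. Let $Z\subseteq\mathit{adom}(H)$ contain the anchors and every element that occurs in two parts. Let $f:Z\to\mathit{adom}(D)$, where $D\in\mathcal D$. Suppose that for each $i$ there is a trace map $g_i$, from a set of elements of $G$ to $D$, with $f=g_i\circ\pi$ on $Z\cap\mathit{adom}(H_i)$. Then $f$ is a trace map.*

*Proof.* Every anchor and every triple lies in some part, which gives conditions 1 and 2.

For condition 3, take a walk between elements of $Z$. Assign each step to a part containing its triple or, for *self*, its element. Cut the walk wherever the part changes. Each piece joins two elements $x,y\in Z\cap\mathit{adom}(H_i)$ for some $i$. Its word belongs to

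$$\mathit{Trace}_H(x,y)\subseteq\mathit{Trace}_G(\pi x,\pi y)\subseteq\mathit{Trace}_D(f(x),f(y)).$$

Tests are evaluated in all of $H$ here, so they may leave the part. Concatenate the pieces. ∎

**Definition 3.** A *ladder of length $m$* consists of an instance $(G,s,t)$, a certificate $X$, a decomposition $G=G_0\cup\dots\cup G_{m+1}$, distinct non-anchors $p_0,\dots,p_m\in X$, an instance $D\in\mathcal D$, and distinct elements $\alpha,\beta$ of $D$, with two properties.

- **(L1)** Each $p_l$ occurs in $G_l$ and $G_{l+1}$, and in no other part. Every other non-anchor occurs in just one part. Let $W_j$ be the set of these other non-anchors in $G_j$.
- **(L2)** For $0\le j\le m+1$, there is a trace map $g_j$ from $X\setminus W_j$ to $D$ with $g_j(p_l)=\alpha$ for $l<j$ and $g_j(p_l)=\beta$ for $l\ge j$.

**Lemma 5.** *If critical sets are unbounded, then ladders of every length $m\ge1$ exist.*

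*Proof.* Let $Y$ be a nonempty critical set, and put $X=[Y]$. Since $Y$ is closed, it forms a tree under the ancestor order.

*Step 1: this tree has bounded degree.* Let $N=\sum_{D\in\mathcal D}|\mathit{adom}(D)|$ and $v\in Y$. Suppose more than $N$ child cells of $v$ have members of $Y$ below them. For each such cell $\kappa$, delete from $Y$ the nodes below $\kappa$. This leaves a smaller closed set $Y_\kappa$, so $[Y_\kappa]$ has a trace map $f_\kappa$.

Two of these maps, say $f_\kappa$ and $f_{\kappa'}$, have the same target and agree at $\rho(v)$. Split $G$ into the image of the cells descending from $\kappa$ and the image of the other cells. The parts share only anchors and $\rho(v)$. Use $f_{\kappa'}$ on the first part and $f_\kappa$ on the second. Lemma 4, with $\pi$ the identity, gives a trace map from $X$. This is a contradiction.

Each cell has two child nodes. By closedness, the subtree of each child node contains at most one topmost member of $Y$. So $v$ has at most $2N$ children in $Y$.

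*Step 2: a homogeneous chain.* By Step 1, for every $M$ some critical set $Y$ contains nodes $v_1,\dots,v_{M+1}$, each a proper ancestor of the next. For $i\le M$, obtain $Y_i$ by deleting the descendants of $v_i$ that are not descendants of $v_{i+1}$.

The set $Y_i$ is closed. Indeed, if two remaining nodes both descend from $v_{i+1}$, so does their lowest common ancestor node. Otherwise one of them does not descend from $v_i$, and then neither does that ancestor.

Since $v_i\notin Y_i$, there is a trace map $f_i$ from $[Y_i]$ to some $D_i$. It is defined at $\rho(v_j)$ for all $j\ne i$. Colour each pair $i<j$ by

$$\bigl(D_j,\ f_j(\rho v_i),\ D_i,\ f_i(\rho v_j)\bigr).$$

There are at most $N^2$ colours. For large $M$, Ramsey's theorem gives a homogeneous set $i_0<\dots<i_{2m+2}$. It has at least three members, so all its targets equal one $D$. Moreover, there are $\alpha,\beta$ with $f_j(\rho v_i)=\alpha$ and $f_i(\rho v_j)=\beta$ for all $i<j$ in this set.

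*Step 3: the ladder.* For $0\le l\le m$ and $0\le j\le m+1$, put

$$u_l=v_{i_{2l+1}},\qquad p_l=\rho(u_l),\qquad g_j=f_{i_{2j}}.$$

The values $g_j(p_l)$ are those required by (L2). Partition the vertices of $T$ other than the $u_l$ as follows:

- $S_0$ consists of the non-descendants of $u_0$;
- for $1\le j\le m$, $S_j$ consists of the proper descendants of $u_{j-1}$ that do not descend from $u_j$;
- $S_{m+1}$ consists of the proper descendants of $u_m$.

Let $G_j$ be the image of the cells in $S_j$. All nodes deleted in forming $Y_{i_{2j}}$ lie in $S_j$, so $g_j$ is defined on $[Y\setminus S_j]$.

Suppose $\alpha=\beta$. The part $G_0$ shares only anchors and $p_0$ with the remaining parts. Using $g_{m+1}$ on $G_0$ and $g_0$ on the rest, Lemma 4 would give a trace map from $X$. Hence $\alpha\ne\beta$.

The maps $g_0$ and $g_{m+1}$ agree on anchors and differ at every $p_l$. So no $p_l$ is an anchor. Since non-anchors have unique preimages, the $p_l$ are distinct and (L1) holds. Restricting $g_j$ to $X\setminus W_j$ gives (L2). ∎

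### 5.2 Fixing the path atoms

The next lemma turns subsets of an instance into RDF graphs. Changing the subset may change the answer to $e$, but it does not change the words that connect any two surviving elements.

**Lemma 6.** *Let $(H,s,t)$ be an instance with $N$ elements. There is an RDF graph $\widehat H\supseteq H$ with $O(N^3)$ elements, each having a* support *of at most two elements of $H$, such that the following holds.*

*Let $Z\subseteq\mathit{adom}(H)$ contain the anchors. Let $\widehat Z$ be the set of elements whose support is contained in $Z$, and put $H_Z=\widehat H\cap\widehat Z^{\,3}$. Then:*

1. *$Z\subseteq\widehat Z=\mathit{adom}(H_Z)$;*
2. *$\mathit{Trace}_{H_Z}(z,z')=\mathit{Trace}_{\widehat H}(z,z')$ for all $z,z'\in\widehat Z$;*
3. *$(H_Z,s,t)$ is positive if and only if $Z$ is a certificate of $(H,s,t)$.*

*The implied constant depends only on $e$.*

*Proof.* **Construction.** For each pair $(x,y)$ with $\mathit{Trace}_H(x,y)\ne\emptyset$, put

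$$J_{xy}=\{(D,a,b)\mid D\in\mathcal D,\ \mathit{Trace}_H(x,y)\subseteq\mathit{Trace}_D(a,b)\},$$

$$P_{xy}=H\times\prod_{(D,a,b)\in J_{xy}}D.$$

Three tuples form a triple of this product if they form a triple in every coordinate. Let $\hat x$ have coordinates $x$ and the elements $a$, and let $\hat y$ have coordinates $y$ and the elements $b$. For $c\in C$, the tuple $\hat c=(c,\dots,c)$ plays the role of $c$.

Suppose a word relates two tuples in every coordinate, and the first tuple is an element of $P_{xy}$. Then the word relates them in $P_{xy}$. This follows by induction on depth and length, choosing steps and witnesses for tests in each coordinate.

The tuple $\hat x$ is an element of $P_{xy}$. To see this, prefix a word of $\mathit{Trace}_H(x,y)$ with a proper axis that leaves $x$, followed by its inverse. The result is again in $\mathit{Trace}_H(x,y)$, so every coordinate of $\hat x$ is the origin of a step along that axis. Consequently,

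$$\mathit{Trace}_H(x,y)\subseteq\mathit{Trace}_{P_{xy}}(\hat x,\hat y).$$

If $x=y$, the empty word forces $\hat x=\hat y$. If $x=c\in C$, a word starting with $\mathit{self}::c$ forces $\hat x=\hat c$. The same argument applies at the end of the word when $y\in C$. We can therefore rename $\hat x$, $\hat y$ and the $\hat c$ that occur to their first coordinates, without merging distinct tuples.

Give all other elements of $P_{xy}$ fresh names outside $C$. Call them *private*, and give them support $\{x,y\}$. An element $x$ of $H$ has support $\{x\}$.

Let $\widehat H$ be the union of $H$ and all $P_{xy}$. There are at most $N^2$ products, each with $O(N)$ elements. The first coordinates define a homomorphism $\widehat H\to H$ that is the identity on $H$. In particular, a triple of $\widehat H$ with no private entry belongs to $H$.

**Item 1.** If $x,y\in Z$, then $P_{xy}\subseteq H_Z$. Every private element occurs in its product, and every $x\in Z$ occurs in $P_{xx}$. This proves item 1. We also obtain

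$$\mathit{Trace}_{\widehat H}(x,y)\subseteq\mathit{Trace}_H(x,y)\subseteq\mathit{Trace}_{H_Z}(x,y)\qquad(x,y\in Z).\tag{1}$$

**Item 2.** One inclusion follows from $H_Z\subseteq\widehat H$. For the other, let $j\le k$ and $w\in\Sigma_j(C)^*$. Take a walk for $w$ in $\widehat H$ from some $z\in\widehat Z$ to some $z'$. We prove two statements by induction on $j$:

- (a) if $z'\in\widehat Z$, then $(z,z')\in[\![w]\!]_{H_Z}$;
- (b) if $j<k$, then $z$ passes $w$ in $H_Z$.

Consider a step whose origin or destination is a private element of $\widehat Z$. It lies in that element's product, and hence in $H_Z$. If its letter has a test, the label passes the test in $H_Z$, by (b) for $j-1$. So the step still satisfies its letter in $H_Z$.

If the walk visits only private elements, it stays in one product, and both statements follow. Otherwise, let $x$ and $y$ be the first and last non-private elements visited. The part before $x$ survives in $H_Z$, and $x\in Z$.

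For (a), the same argument backwards shows that the part after $y$ survives and that $y\in Z$. The middle part can be replaced using (1).

For (b), let $w'$ be the part of $w$ after $x$. Since $j<k$, the letter $\mathit{self}::[w']$ belongs to $\mathit{Trace}_{\widehat H}(x,x)$. By (1), $x$ passes $w'$ in $H_Z$.

**Item 3.** Let $f$ be a trace map from $Z$ to $D$. For every product $P_{xy}$ with $x,y\in Z$, we have $(D,f(x),f(y))\in J_{xy}$. Projection onto this coordinate preserves triples and agrees with $f$ on non-private elements. Every triple of $H_Z$ lies in such a product or in $H\cap Z^3$. So $f$ and the projections together form a homomorphism to $D$, and $(H_Z,s,t)$ is negative.

Conversely, if $(H_Z,s,t)$ is negative, it has a homomorphism to some $D\in\mathcal D$. Its restriction to $Z$ is a trace map, by (1) and $H\cap Z^3\subseteq H_Z$. ∎

### 5.3 The characterization

**Proposition 5.** *If ladders of every length exist, then $e$ is not expressible in FO$_k$.*

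*Proof.* Take a ladder of length $m=2^r$ and an integer $n\ge2$. We arrange copies of its parts along the repeated-squaring formula for connectivity. The correspondence between formulas and series-parallel networks is standard; see [11].

**The network.** A *block* has parameters $(i,j;a,b)$, where $j-i$ is a power of two and $a,b\in\{1,\dots,n\}$. Its left and right *ends* are given copies of $p_i$ and $p_j$.

- If $j=i+1$, the block is a *leaf*. It is a copy of $G_j$ with the given ends, fresh copies of the elements of $W_j$, and the original anchors.
- Otherwise, put $l=(i+j)/2$. For each $a'\in\{1,\dots,n\}$, take a fresh copy of $p_l$. Join it to the left end by a new block $(i,l;a,a')$, and to the right end by a new block $(l,j;a',b)$.

Let $H$ consist of $G_0$, $G_{m+1}$ and a top block $(0,m;1,n)$ with ends $p_0,p_m$. It has $(2n)^r$ leaves. Sending copies to originals gives a homomorphism $\pi:(H,s,t)\to(G,s,t)$.

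Let $F$ be an undirected graph on $\{1,\dots,n\}$. Call a block $(i,j;a,b)$ *true* if $a$ and $b$ have distance at most $j-i$ in $F$. A leaf is true exactly when $a=b$ or $ab$ is an edge. Any other block is true exactly when, for some $a'$, both corresponding sub-blocks are true.

Obtain $Z_F$ from $\pi^{-1}(X)$ by deleting the copies of elements of the sets $W_j$ in all false leaves.

**Claim.** $Z_F$ is a certificate if and only if the top block is true.

If the top block is true, choose a successful $a'$ recursively. This selects a chain of true leaves, and so gives a homomorphism $G\to H$ that sends $X$ into $Z_F$. Apply (C2).

If the top block is false, we assign $\alpha$ or $\beta$ to all copies of the $p_l$. Start with $\alpha$ at $p_0$ and $\beta$ at $p_m$. In a false non-leaf block with ends $(\alpha,\beta)$, choose a false sub-block for each $a'$.

- If it is the left one, assign $\beta$ throughout the right one, including the element they share.
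- If it is the right one, assign $\alpha$ throughout the left one, including the element they share.

The chosen sub-block now has ends $(\alpha,\beta)$, and we recurse into it. In the end, every leaf has equal values at its ends, or is false and has ends $(\alpha,\beta)$.

Now use the maps of (L2), composed with $\pi$:

- $g_{m+1}$ on $G_0$ and on leaves with ends $(\alpha,\alpha)$;
- $g_0$ on $G_{m+1}$ and on leaves with ends $(\beta,\beta)$;
- $g_j$ on copies of $G_j$ with ends $(\alpha,\beta)$.

Each map is defined on the elements of $Z_F$ in its part. In the last case, this is because the leaf is false. Different parts share only anchors and copies of the $p_l$. These lie in $Z_F$, and the maps agree on them. Lemma 4 gives a trace map from $Z_F$, which proves the claim.

**The circuit.** Suppose a formula $\varphi(?x,?y)$ of FO$_k$ expresses $e$. Put it in prenex form, with $q$ quantifiers. Form $\widehat H$ as in Lemma 6, and note that it does not depend on $F$. By the claim and item 3 of that lemma,

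$$H_{Z_F}\models\varphi(s,t)\iff \text{vertices }1\text{ and }n\text{ have distance at most }m\text{ in }F.$$

Rename the elements of $\widehat H$ outside $C$ so that none is mentioned in a language of $\varphi$. The words of these languages that mention an IRI outside $C$ then hold nowhere. By items 1 and 2, each atom of $\varphi$, applied to elements of $H_{Z_F}$, has the same truth value as in $\widehat H$. So each instantiation of the quantifier-free part can be replaced by a constant that does not depend on $F$.

Only the range of the quantifiers depends on $F$. Since supports have size at most two, the condition $\chi_z$ that $z\in\widehat{Z_F}$ is a constant or a conjunction of at most two entries of the adjacency matrix. Replace

$$\exists z\,\psi\ \text{ by }\ \bigvee_z(\chi_z\wedge\psi),\qquad \forall z\,\psi\ \text{ by }\ \bigwedge_z(\neg\chi_z\vee\psi),$$

where $z$ ranges over $\mathit{adom}(\widehat H)$. We obtain a circuit for the distance problem, of depth at most $d=2q+2$ and size $O(n^2+|\mathit{adom}(\widehat H)|^{q+1})$.

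Let $r=r(n)$ tend to infinity so slowly that, for large $n$, we have $2^r\le n^{1/5}$ and some ladder of length $2^r$ has at most $n$ elements. The circuits then have constant depth and size $n^{O(r)}$. Fact A requires size $n^{\Omega(2^{r/d}/d)}$, a contradiction. ∎

**Theorem 1.** *For every nre $e$ and every $k\ge0$, the following are equivalent over finite RDF graphs.*

1. *$e$ is expressible in UCNRE$_k$.*
2. *$e$ is expressible in UCCFPQ$_k$.*
3. *$e$ is expressible in cfSPARQL$_k$.*
4. *$e$ is expressible in FO$_k$.*
5. *For some $B$, every positive instance has a $k$-certificate with at most $B$ elements.*

*Given $e$ and $k$, it is decidable whether these conditions hold. If they do, an equivalent UCNRE$_k$ query can be computed.*

*Proof.* Proposition 1 gives $1\Rightarrow2\Rightarrow3\Rightarrow4$. By Lemma 5 and Proposition 5, condition 4 implies that critical sets are bounded. By Proposition 4, this implies condition 5. Proposition 3 gives $5\Rightarrow1$.

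All five conditions are therefore equivalent to boundedness of critical sets. Proposition 4 decides this and computes $B$, and Proposition 3 computes the query. ∎

## 6 Relations between nesting depths

Define

$$\eta_0=\mathit{next},\qquad \eta_{j+1}=\mathit{next}::[\eta_j]\,/\,\eta_j,\qquad E_k=(\mathit{next}::[\eta_k])^*.$$

An element passes $\eta_{j+1}$ exactly when it is the subject of a triple whose predicate and object both pass $\eta_j$. The expression $E_k$ has depth $k+1$, one star, no union and no IRIs.

**Theorem 2.** *For every $k\ge0$, the nre $E_k$ is not expressible in FO$_k$, and hence not in cfSPARQL$_k$.*

*Proof.* We refute condition 5 of Theorem 1. Here $C=\emptyset$.

Let $A$ be the graph on $\{0,\dots,k,\infty\}$ consisting of all triples $(a,b,c)$ with $a=\infty$ or $a>\min(b,c)$. It has two properties.

*(i) For $0\le j\le k$, no element $a\le j$ passes $\eta_j$.* The element $0$ is not a subject. Every triple with subject at most $j+1$ has its predicate or object at most $j$. Induction gives the claim.

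*(ii) For $1\le j\le k$, every element $a\ge j$ passes every word in $\Sigma_{j-1}(\emptyset)^*$.* Along each proper axis there is a step from $a$ to $\infty$. Its label can be taken to be $j-1$ if $a$ is in subject position, and $\infty$ otherwise. The *self* step has destination and label $a$. So along every axis there is a step with destination at least $j$ and label at least $j-1$. If $j=1$, there are no tests. If $j>1$, the label passes the required test by induction on $j$. Continue letter by letter.

By (ii), the elements $k$ and $\infty$ pass every test that occurs in a letter of $\Sigma_k(\emptyset)$.

Now take distinct new elements $x_i,y_i,o$, and put

$$G=\{(x_{i-1},y_i,x_i),\ (y_i,y_i,y_i)\mid1\le i\le n\}.$$

The instance $(G,x_0,x_n)$ is positive. We show that each of its certificates contains all of $y_1,\dots,y_n$.

Suppose $X$ contains the anchors and omits $y_i$. Obtain $G'$ from $G$ by deleting $\tau=(x_{i-1},y_i,x_i)$ and adding $A$ and the triples

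$$(x_{i-1},y_i,\infty),\qquad(o,y_i,x_i),\qquad(x_{i-1},k,x_i),\qquad(o,o,o).$$

A step through $\tau$ can be replaced by a step with the same axis, origin and destination, and with label $\infty$, $o$ or $k$. Each of these labels passes every test occurring in $\Sigma_k(\emptyset)$. All other steps remain, and their tests still hold by induction on depth. Thus $\mathit{Trace}_G(a,b)\subseteq\mathit{Trace}_{G'}(a,b)$ for all elements $a,b$ of $G$.

The elements of $A$ are subjects only of triples of $A$, so (i) also holds in $G'$. In particular, $k$ does not pass $\eta_k$. From $x_0$, the expression $E_k$ can therefore reach only $x_0,\dots,x_{i-1}$ and elements of $A$.

So $(G',x_0,x_n)$ is negative and has a homomorphism to some $D\in\mathcal D$. Since $\tau\notin X^3$, the restriction of this homomorphism to $X$ is a trace map for $G$. Hence $X$ is not a certificate. As $n$ is arbitrary, condition 5 fails. ∎

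**Remark.** The expression $E_0$ is the one from the introduction. It is a counterexample to Propositions 5 and 8 and Corollaries 1 and 2 of [1]. The results of [1] on expressions without nesting, and its evaluation algorithm, are not affected.

**Corollary 1.** *For every $k$, the languages cfSPARQL$_k$ and nSPARQL are incomparable, and cfSPARQL$_k$ is strictly contained in cfSPARQL$_{k+1}$. The language cfSPARQL$_\infty$ strictly contains nSPARQL and every cfSPARQL$_k$.*

*Proof.* Every nre of depth $j$ is equivalent to a CFPQ$_j$. This gives the inclusion of nSPARQL in cfSPARQL$_\infty$. It also places $E_k$ in both nSPARQL and cfSPARQL$_{k+1}$, while Theorem 2 excludes it from cfSPARQL$_k$.

It remains to find a cfSPARQL query outside nSPARQL. As noted in [1], a non-regular path language provides one. Every nre is MSO-definable, so every nSPARQL pattern is too, by the translation in Proposition 1. On chains of triples with predicates $a$ and $b$, MSO defines only regular word languages. It therefore cannot define the CFPQ with language $\{(\mathit{next}::a)^n(\mathit{next}::b)^n\mid n\ge1\}$. ∎

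**Corollary 2.** *For an nre, the least $k$ at which it is expressible is the same for UCNRE$_k$, UCCFPQ$_k$, cfSPARQL$_k$ and FO$_k$, and it is computable.*

*Proof.* Apply Theorem 1 for each $k$ up to the depth of the expression. ∎

### 6.1 Overview

The relations obtained are

$$\text{cfSPARQL}=\text{cfSPARQL}_0\subsetneq\text{cfSPARQL}_1\subsetneq\cdots\subsetneq\text{cfSPARQL}_\infty\supsetneq\text{nSPARQL}$$

and, for every $k$,

$$\text{nre}\cap\text{UCNRE}_k=\text{nre}\cap\text{UCCFPQ}_k=\text{nre}\cap\text{cfSPARQL}_k=\text{nre}\cap\text{FO}_k\subsetneq\text{nre}.$$

## 7 Conclusions

We have determined which nested regular expressions are expressible in context-free SPARQL, at every nesting depth, and shown that the question is decidable. Once union and conjunction are available, the depth that an nre needs cannot be lowered by grammars, outer negation or filters. To contain nSPARQL, the grammars need tests of unbounded depth, and these preserve the cubic evaluation bound.

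Two questions remain. Our decision procedure passes through MSO, and we have not determined the complexity of the problem. Also, Theorem 1 takes a single nre as input. It does not cover conjunctive queries over nre, for which the tree witnesses of Lemma 2 need not exist, or tests with negation.
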